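# On the rectification of zero-mean disturbances by shrinking horizon move-blocking predictive control

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Farooqi, Fagiano and Colaneri [1] introduced Shrinking horizon Blocking Predictive Control (SBPC). They bounded the terminal error of its two-step relaxed version, in an arbitrary norm, by adding up worst-case effects of the input disturbance. One expects much more from zero-mean disturbances: over a fixed time interval, even open-loop control then has an expected error $O(\sqrt{T_s})$, where $T_s$ is the sampling period. This note shows that no such improvement holds in general, because the controller can act as a rectifier, and it finds the exact size of the effect.

We consider Euler-discretized linear plants with convex input and terminal sets, no other state constraints, and a feasible initial problem. Blocks have length $L$.

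- Theorem 1 bounds the error for each individual disturbance sequence. A two-input example attains the bound for every small sequence along a given direction.
- For bounded, symmetric i.i.d. disturbances $d(k)=\xi_kg$ and fixed $L$, Theorem 2 bounds the expected error, in the limit $T_s\to0$, by $\chi\kappa_L\int_0^{t_f}\|e^{At}Bg\|\,dt$. Here $\chi\in[0,1]$ measures the sharpest corner of the unit ball, and $\kappa_L\sim\sigma\sqrt{\pi/(2L)}$ with $\sigma^2=\mathbb E\xi_k^2$. The factor $\chi\kappa_L$ is attained for every norm and every $L$. With the 1-norm or the maximum norm and $L=1$, random signs can be as harmful as the worst case.
- For bounded, symmetric i.i.d. disturbances, fast sampling removes the expected error in all problems if and only if the norm is smooth, or there is one input, or $L\to\infty$ (Corollary 1).

Move blocking, adopted in [1] to save computation, can therefore improve accuracy as well. The nonlinear train model of [1] is not covered by these results.

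## 2 Motivating example: two buffers with a common deadline

Two empty buffers must reach the level $t_f-\tau$ at time $t_f=k_fT_s$, where $\tau\in[0,t_f/2)$ is a time reserve. With $\mathbf 1=[1,1]^T$, the data are

$$x(k+1)=x(k)+T_s(u(k)+d(k)),\quad x(0)=0,\quad U=[0,1]^2,\quad X_f=\{(t_f-\tau)\mathbf 1\}.\tag{1}$$

Storage is charged through the cost $\sum_{k=0}^{k_f}(x_1(k)+x_2(k))$, so it pays to fill as late as possible. At each step the relaxed controller finds the smallest achievable terminal error, and then the cheapest plan with that error.

Take $\tau=0$, no blocking, the maximum norm, and $d(k)=\pm\bar d\,[1,-1]^T$ with $\bar d\le1/4$. Each disturbance puts one buffer behind by $T_s\bar d$. Its inflow is already saturated, so the achievable error grows by this amount. The other buffer is now ahead, and the controller at once trades its lead for a lower storage cost. Both buffers are then equally late when the next disturbance acts.

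The final error is thus $\bar d\,t_f$ for every sequence of signs. With fair independent signs, the expected open-loop error is at most $\bar d\,t_f/\sqrt{k_f}$. Lemma 2 makes this argument precise, for all block lengths and also for $\tau>0$.

## 3 Problem abstraction and pathwise accuracy of SBPC

Let $k_f=NL$ and $T_s=t_f/k_f$, with $t_f$ fixed. The plant is

$$x(k+1)=x(k)+T_s\big(Ax(k)+B(u(k)+d(k))\big),\qquad x\in\mathbb R^n,\quad u\in U\subset\mathbb R^m.\tag{2}$$

A norm $\|\cdot\|$ on $\mathbb R^n$ is given, and $\Delta_f$ denotes the distance of $x(k_f)$ from the terminal set $X_f$. The blocks are $K_i=\{iL,\dots,(i+1)L-1\}$, $i=0,\dots,N-1$. A *plan* at time $k$ is a sequence of inputs in $U$ for the steps $k,\dots,k_f-1$ that is constant within each block. Predictions use $d=0$.

**Algorithm 1** (two-step relaxed SBPC [1]). At each time $k$:

1. Compute the minimum $\gamma_k$, over all plans, of the distance of the predicted terminal state from $X_f$.
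2. Minimize the predicted cost over the plans that achieve $\gamma_k$.
3. Apply the first input of the resulting plan. □

We also set $\gamma_{k_f}=\Delta_f$.

**Assumption 1.** $U$ is compact and convex, $X_f$ is closed and convex, the cost is continuous, and $\gamma_0=0$ for all pairs $(N,L)$ considered. Ties are broken by a measurable function of the past. □

The bound of [1] was extended to other input parametrizations in [2]. Constraint tightening gives robust terminal guarantees for a related blocking scheme [3]. For shrinking horizon control without blocking, [4] bounds the error by means of the average magnitude of the perturbations, under a subregularity condition. For smooth unconstrained problems, [5] proves that the suboptimality is of fourth order in the noise level.

It is classical that re-solving a nominal problem can be worse than following its first solution [6, 7]. Related effects motivate long review periods in fluid-based queueing control [8], and they arise in hedging with transaction costs, where absolute values of zero-mean increments accumulate [9]. The link between smoothness of a norm and cancellation in martingales comes from Banach space theory [10]. We are not aware of earlier results on how the norm and the blocking govern this cancellation in predictive control.

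### 3.1 A bound for each disturbance sequence

Let $h_k=L-(k\bmod L)$ be the number of steps left in the current block, and define

$$y_k=(I+T_sA)^{k_f-k}x(k),\quad G_k=T_s(I+T_sA)^{k_f-1-k}B,\quad S_k=\sum_{j=k}^{k+h_k-1}G_j,\quad w_k=G_kd(k).$$

Then $y_{k+1}=y_k+G_ku(k)+w_k$. Uniformly in $N$ and $L$, we have $G_k=O(T_s)$ and $G_j-G_k=O(|j-k|T_s^2)$. Hence

$$\eta:=\max_k\max_{u,v\in U}\|(G_k-S_k/h_k)(u-v)\|=O((L-1)T_s^2),$$

and $\eta=0$ if $A=0$.

The set $Z_i=\sum_{j=i+1}^{N-1}S_{jL}U+(-X_f)$ is closed and convex. For $k\in K_i$,

$$\gamma_k=\min\{\|y_k+S_kv+z\|:\ v\in U,\ z\in Z_i\}.\tag{3}$$

The selected plan gives a minimizer $(u(k),z_k)$, with residual $r_k=y_k+S_ku(k)+z_k$. Reusing the tail of this plan, as in [1], yields

$$\gamma_{k+1}\le\|r_k+w_k\|,\qquad\text{hence}\qquad\Delta_f\le\sum_{k=0}^{k_f-1}\|w_k\|.\tag{4}$$

To capture cancellation, put $w_{-1}=0$ and

$$M_k=\sum_{j=L\lfloor k/L\rfloor}^{k}\frac{w_{j-1}}{h_j},\qquad\text{so that}\qquad h_{k+1}M_{k+1}=(h_k-1)M_k+w_k.\tag{5}$$

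Finally, let $\rho_0=0$ and $\rho_i=r_{iL-1}$ for $i=1,\dots,N$.

**Lemma 1.** *Under Assumption 1, for every disturbance sequence and every block,*

$$\|\rho_{i+1}\|\le\sum_{k\in K_i}\Big\|\frac{\rho_i}{L}+M_k\Big\|+L\eta.$$

**Proof.** Let $a=iL$. The tail of the previous plan, or the initial plan if $i=0$, provides $\hat v\in U$ and $\hat z\in Z_i$ such that

$$y_a+S_a\hat v+\hat z=\rho_i+w_{a-1}.\tag{6}$$

Put $q_k=y_k+S_k\hat v$ and $\epsilon_k=(G_k-S_k/h_k)(u(k)-\hat v)$. For $k,k+1\in K_i$ we have $q_{k+1}=q_k+G_k(u(k)-\hat v)+w_k$ and $S_k(u(k)-\hat v)=r_k-z_k-q_k$. Since $h_{k+1}=h_k-1$, it follows that

$$\frac{q_{k+1}}{h_{k+1}}=\frac{q_k}{h_k}+\alpha_k(r_k-z_k)+\frac{w_k+\epsilon_k}{h_{k+1}},\qquad\alpha_k:=\frac1{h_{k+1}}-\frac1{h_k}.$$

Summing and using (6), with $E_k=\sum_{j=a+1}^k\epsilon_{j-1}/h_j$, we get

$$\frac{q_k}{h_k}=\frac{\rho_i-\hat z}{L}+\sum_{j=a}^{k-1}\alpha_j(r_j-z_j)+M_k+E_k.$$

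The point $z=h_k\big(\hat z/L+\sum_{j=a}^{k-1}\alpha_jz_j\big)$ is a convex combination of elements of $Z_i$. Using $(\hat v,z)$ in (3) gives

$$\frac{\gamma_k-c_k}{h_k}\le\Big\|\frac{\rho_i}{L}+M_k\Big\|+\|E_k\|,\qquad c_k:=h_k\sum_{j=a}^{k-1}\alpha_j\gamma_j.\tag{7}$$

Now $c_a=0$, and $c_{k+1}-c_k=(\gamma_k-c_k)/h_k$ inside the block. At the last step of the block, $h_k=1$ and $\gamma_k=\|\rho_{i+1}\|$. The left sides of (7) therefore add up to $\|\rho_{i+1}\|$. Each term $\epsilon_{j-1}/h_j$ occurs in exactly $h_j$ of the sums $E_k$, so $\sum_{k\in K_i}\|E_k\|\le L\eta$. ∎

### 3.2 Closed-loop behavior of the example

Let $\mu(z)=\max(z_1,z_2)$ and $\delta_L=\big(4\sum_{j=1}^L1/j\big)^{-1}$. Let $k_1$ be the smallest nonnegative multiple of $L$ with $k_1T_s\ge2\tau$. Set $k_2=0$ if $\tau=0$, and $k_2=k_1+L$ otherwise.

**Lemma 2.** *Consider problem (1), with any norm such that $\|z\|\ge\|z\|_\infty$ for all $z$ and $\|\mathbf 1\|=1$. Suppose that $\|d(k)\|_\infty\le\delta_L$ for all $k$ and that $k_2\le k_f$. Then step 2 of Algorithm 1 always has a unique solution, and*

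$$\Delta_f\ge\sum_{k=k_2}^{k_f-1}\mu(-M_k)+\mu(-w_{k_f-1}).\tag{8}$$

**Proof.** Let $D(k)=(kT_s-\tau)\mathbf 1-x(k)$, which is the predicted shortfall under full inflow. Define

$$\bar\gamma_k=\max(0,\mu(D(k))),\qquad s(k)=\bar\gamma_k\mathbf 1-D(k)\ge0.$$

*The control law.* Suppose that $s_\nu(k)\le(k_f-k)T_s$ for $\nu=1,2$. A plan $v$ has idle times $I_\nu=T_s\sum_{j\ge k}(1-v_\nu(j))\ge0$ and shortfall $D(k)+I$, whose norm is at least $\bar\gamma_k$. A constant plan realizes $I=s(k)$, with shortfall $\bar\gamma_k\mathbf 1$. Thus $\gamma_k=\bar\gamma_k$, and every plan admitted in step 2 has $I\le s(k)$.

A unit of idle time at step $j$ lowers the cost by $k_f-j$. The block averages of these rates are positive and strictly decreasing. Among the plans with $I\le s(k)$, the unique cheapest one therefore has $I=s(k)$ and places the idle time in the earliest blocks. This plan achieves $\gamma_k$, so it is the one selected, and

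$$D_\nu(k+1)=D_\nu(k)+\min(s_\nu(k)/h_k,\,T_s)-T_sd_\nu(k).\tag{9}$$

*An invariant.* We prove by induction that $s_\nu(k)\le b_k+p_k$, where

$$b_k=2\delta_LT_sh_k\sum_{j=h_k}^L\frac1j\le\frac{h_kT_s}2,\qquad p_k=\frac{T_s}2\max(k_1-k,0).$$

This holds at $k=0$, since $s_\nu(0)=\tau\le p_0$. If it holds at time $k$, then $s_\nu(k)\le(k_f-k)T_s$ and (9) applies. Hence $\bar\gamma_{k+1}\le\bar\gamma_k+\delta_LT_s$ and

$$s_\nu(k+1)\le s_\nu(k)-\min(s_\nu(k)/h_k,\,T_s)+2\delta_LT_s.$$

The right side is nondecreasing in $s_\nu(k)$, so we may replace $s_\nu(k)$ by $b_k+p_k$. Since $L$ divides $k_1$, we have $p_k-p_{k+1}\le\min(p_k/h_k,\,T_s/2)$. Therefore

$$\min((b_k+p_k)/h_k,\,T_s)\ge b_k/h_k+p_k-p_{k+1}.$$

The identity $b_{k+1}=b_k-b_k/h_k+2\delta_LT_s$ completes the induction.

*The drift.* For $k\ge k_1$ the invariant gives $s_\nu(k)/h_k\le T_s$, and (9) becomes

$$D(k+1)=D(k)+(\gamma_k\mathbf 1-D(k))/h_k-w_k.$$

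At $k=k_2$ we thus have $D(k)=c_k\mathbf 1-h_kM_k$, with $c_{k_2}=0$ if $\tau=0$ and $c_{k_2}=\gamma_{k_2-1}\ge0$ otherwise. By (5) this form persists, with

$$c_{k+1}=c_k+(\gamma_k-c_k)/h_k\ge c_k+\mu(-M_k).$$

Finally, $\Delta_f\ge\mu(D(k_f))=c_{k_f}+\mu(-w_{k_f-1})$. ∎

**Theorem 1.** *Under Assumption 1, for every norm and every disturbance sequence,*

$$\Delta_f\le\sum_{k=0}^{k_f-1}\|M_k\|+\|w_{k_f-1}\|+k_f\eta.\tag{10}$$

*For problem (1) with $\tau=0$ and the maximum norm, equality holds for all $N$, all $L$ and all sequences $d(k)=\xi_k[1,-1]^T$ with $|\xi_k|\le\delta_L$.*

**Proof.** By (4), $\Delta_f\le\|\rho_N\|+\|w_{k_f-1}\|$. Lemma 1 and the triangle inequality give (10). In the example $\eta=0$, and $\mu(z)=\|z\|_\infty$ for all multiples $z$ of $[1,-1]^T$. Hence (8) is the reverse inequality. ∎

## 4 Zero-mean disturbances: limits and properties

**Assumption 2.** The vectors $d(k)$ are independent. They have a common law that is bounded, symmetric about the origin, and independent of $N$ and $L$. □

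Constants in $O(\cdot)$ may depend on the problem data, the norm and this law, and on $L$ when $L$ is fixed. We use Doob's inequality in the form $\mathbb E\max_{j\le J}|W_j|\le2(\mathbb EW_J^2)^{1/2}$, valid for square-integrable martingales.

### 4.1 Exact limit for the two-step strategy

A linear functional $\lambda$ is *norming* for $x\ne0$ if it has dual norm one and $\lambda(x)=\|x\|$. Define

$$\chi=\tfrac12\max\{\lambda_1(y)-\lambda_2(y):\ \|x\|=\|y\|=1,\ \lambda_1,\lambda_2\text{ norming for }x\}.\tag{11}$$

This is the slope at zero of the classical modulus of smoothness. It vanishes exactly when the norm is *smooth*, that is, differentiable away from the origin. For $n\ge2$, both the 1-norm and the maximum norm have $\chi=1$.

For scalar i.i.d. variables $\xi_s$, define

$$\kappa_L=\frac1L\sum_{j=1}^L\mathbb E\Big|\sum_{s=j}^L\frac{\xi_s}{s}\Big|.$$

**Theorem 2.** *Fix a norm on $\mathbb R^n$.*

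*(i) Under Assumptions 1 and 2, for fixed $L$,*

$$\limsup_{N\to\infty}\mathbb E\Delta_f\le\chi\int_0^{t_f}\frac1L\sum_{j=1}^L\mathbb E\Big\|e^{At}B\sum_{s=j}^L\frac{d(s)}s\Big\|\,dt.\tag{12}$$

*If $d(k)=\xi_kg$ for a fixed $g\in\mathbb R^m$, the right side equals $\chi\kappa_L\int_0^{t_f}\|e^{At}Bg\|\,dt$.*

*(ii) Let $\chi>0$. For every $L$ and every bounded symmetric law of $\xi_k$, there is a two-input problem satisfying Assumption 1, with $A=0$, a linear cost, $d(k)=\xi_kg$ and $\|Bg\|=1$, for which*

$$\lim_{N\to\infty}\mathbb E\Delta_f=\chi\kappa_Lt_f.$$

*The same problem with a time reserve $\tau\in(0,t_f/2)$ has $\liminf_{N\to\infty}\mathbb E\Delta_f\ge\chi\kappa_L(t_f-2\tau)$.*

*(iii) For every bounded symmetric law with variance $\sigma^2$, $\sqrt L\,\kappa_L\to\sigma\sqrt{\pi/2}$ as $L\to\infty$.*

**Proof.** (i) For every $\varepsilon>0$ there is an $R$ such that

$$\|a+b\|+\|a-b\|\le2\|a\|+2(\chi+\varepsilon)\|b\|\quad\text{whenever }\|a\|\ge R\|b\|.\tag{13}$$

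To see this, let $\|a\|=\|y\|=1$ and $b=ty$ with $0<t<1$, and let $\lambda_\pm$ be norming for $a\pm b$. The left side is at most $2+t(\lambda_+-\lambda_-)(y)$, and $\lambda_\pm(a)\ge1-2t$. If (13) failed along a sequence $t\to0$, a limit point of $(a,y,\lambda_+,\lambda_-)$ would contradict (11).

Let $\beta=O(T_s)$ be a deterministic bound on all $L\|M_k\|$. Let $\mathcal F_i$ be generated by the $d(k)$ with $k\le iL-2$. Then $\rho_i$ is $\mathcal F_i$-measurable, while $M_k$, $k\in K_i$, is symmetric, independent of $\mathcal F_i$ and $\mathcal F_{i+1}$-measurable. Put

$$Y_i=\sum_{k\in K_i}\|\rho_i/L+M_k\|,\qquad\zeta_i=Y_i-\mathbb E[Y_i\mid\mathcal F_i].$$

Since $|Y_i-\|\rho_i\||\le\beta$, the $\zeta_i$ are martingale differences bounded by $2\beta$. On the event $\|\rho_i\|>R\beta$, symmetry and (13) give

$$\mathbb E[Y_i\mid\mathcal F_i]\le\|\rho_i\|+(\chi+\varepsilon)\sum_{k\in K_i}\mathbb E\|M_k\|.$$

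On each sample path there is a last index $i\le N$ with $\|\rho_i\|\le R\beta$, because $\rho_0=0$. Applying Lemma 1 from that index onward, we obtain

$$\|\rho_N\|\le(R+1)\beta+k_f\eta+(\chi+\varepsilon)\sum_{k=0}^{k_f-1}\mathbb E\|M_k\|+2\max_{j<N}\Big|\sum_{i=0}^j\zeta_i\Big|.$$

The first two terms are $O(T_s)$. By Doob's inequality, the last has expectation at most $8\beta\sqrt N=O(\sqrt{T_s})$. For $i\ge1$ and $j\in K_i$ we have $G_{j-1}=T_se^{A(t_f-iLT_s)}B+O(T_s^2)$. Up to $O(T_s)$, the sum $\sum_k\mathbb E\|M_k\|$ is therefore a Riemann sum, with step $LT_s$, of the integral in (12). Use $\Delta_f\le\|\rho_N\|+O(T_s)$, let $N\to\infty$, and then let $\varepsilon\to0$.

(ii) Let $x^*,y,\lambda_1,\lambda_2$ attain the maximum in (11). The map $(\lambda_1,\lambda_2)$ sends $x^*$ to $\mathbf 1$, and sends $y$ to a vector $g$ with $g_1-g_2=2\chi>0$ and $\|g\|_\infty\le1$. It is thus a bijection from $\operatorname{span}\{x^*,y\}$ onto $\mathbb R^2$. Let $B$ be its inverse. Then

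$$\|Bz\|\ge\|z\|_\infty,\qquad\|B\mathbf 1\|=\|Bg\|=1.$$

Take $A=0$, $x(0)=0$, $U=[0,1]^2$, $X_f=\{(t_f-\tau)x^*\}$, and the stage cost $\lambda_1(x)+\lambda_2(x)$. A constant input reaches $X_f$, so Assumption 1 holds. In the coordinates $(\lambda_1,\lambda_2)$, this is problem (1) with a norm covered by Lemma 2. Scaling $U$, $X_f$ and $d$ by a common positive factor scales the whole trajectory, so we may assume $|\xi_k|\le\delta_L$.

For real $s$ we have $\mu(-sg)=-s(g_1+g_2)/2+\chi|s|$. In these coordinates it follows that, for $k\ge L$,

$$\mathbb E\mu(-M_k)=\chi T_s\,\mathbb E\Big|\sum_{s=h_k}^L\frac{\xi_s}s\Big|.$$

Each block $K_i$, $i\ge1$, that occurs in (8) thus contributes $\chi\kappa_LLT_s$ in expectation. The remaining terms are $O(T_s)$. Since $k_2T_s\to2\tau$, the lower limit is at least $\chi\kappa_L(t_f-2\tau)$. For $\tau=0$, this matches (i).

(iii) Write $\sqrt L\,\kappa_L=\int_0^1\mathbb E|Q_L(a)|\,da$, where $Q_L(a)=\sqrt L\sum_{s=\lceil aL\rceil}^L\xi_s/s$. Fix $a\in(0,1)$. The summands are uniformly $O(L^{-1/2})$, and the variance is at most $2\sigma^2/a$ and tends to $\sigma^2(1/a-1)$. The Lindeberg central limit theorem and uniform integrability give

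$$\mathbb E|Q_L(a)|\to\sigma\sqrt{2/\pi}\,\sqrt{1/a-1}.$$

The claim follows by dominated convergence, since $\int_0^1\sqrt{1/a-1}\,da=\pi/2$. ∎

**Remark 1.** For $\xi_k=\pm\bar d$ we have $\kappa_1=\bar d$. With $\chi=1$ and $L=1$, the limit in (ii) is then $\bar d\,t_f$, which is the worst-case bound (4) itself. The drift does not require correlated channels. In problem (1) with $\tau=0$, $L=1$, the maximum norm and independent components $\pm\bar d$, $\bar d\le1/4$, inequality (8) gives $\mathbb E\Delta_f\ge\bar d\,t_f/2$.

**Remark 2.** If Algorithm 1 uses the Euclidean norm, squaring the first inequality in (4) gives $\mathbb E\Delta_f^2\le\sum_k\mathbb E\|w_k\|^2=O(T_s)$. This is consistent with the equivalence of norms, because changing the norm changes the controller. A specification in the maximum norm can thus be met far better by softening the constraint in the Euclidean norm.

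### 4.2 Single-input plants and long blocks

Besides a smooth norm, two other features prevent rectification. The rates below are not claimed to be sharp.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with any norm.*

*(i) If $m=1$ and $L$ is fixed, then $\mathbb E\Delta_f=O(T_s^{1/5})$ as $N\to\infty$.*

*(ii) For any $m$, $\mathbb E\Delta_f=O((\log L)^{-1/2})$ as $L\to\infty$, uniformly in $N$.*

**Proof.** (i) Let $P$ be the smallest multiple of $L$ not below $k_f^{2/5}$. Split the horizon into windows of $P$ steps, the last possibly shorter. For a window $\{a,\dots,b-1\}$, define

$$\phi(p)=\min_{z\in Z_{b/L-1}}\|y_a+G_ap+z\|,\qquad q_k=\sum_{j=a}^{k-1}(u(j)+d(j)).$$

The function $\phi$ is nonnegative, convex and $\|G_a\|$-Lipschitz on $\mathbb R$. To a plan at time $k$, associate the number $q_k$ plus the sum of its inputs in the window. These numbers fill the interval $J_k=q_k+(b-k)U$. Let $p_k$ be the number of the selected plan.

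Replacing each $G_j$ in the window by $G_a$ changes terminal states by at most $\epsilon=O(P^2T_s^2)$. Hence

$$|\gamma_k-\min_{J_k}\phi|\le\epsilon\quad(a\le k\le b),\qquad\phi(p_k)\le\min_{J_k}\phi+2\epsilon\quad(a\le k<b).\tag{14}$$

Let $l_k=\min J_k$. Then $l_k\le p_k$, $l_{k+1}\le p_k+d(k)$ and $l_b=q_b$. The function $\psi(p)=\inf_{p'\ge p}\phi(p')$ is convex, nondecreasing and $\|G_a\|$-Lipschitz. By (14), $\psi(p_k)\le\psi(l_k)+2\epsilon$. Convexity then gives

$$\psi(p_k-t)\le\psi(l_k-t)+2\epsilon\qquad\text{for all }t\ge0.$$

Put $W_k=\sum_{j=a}^{k-1}d(j)$, $V_k=\min_{k\le j\le b}W_j$ and $t_k=W_k-V_k\ge0$. The sequence $V_k$ is nondecreasing, and $l_{k+1}-t_{k+1}\le p_k-t_k+V_{k+1}-V_k$. Therefore

$$\psi(l_{k+1}-t_{k+1})\le\psi(l_k-t_k)+2\epsilon+\|G_a\|(V_{k+1}-V_k).$$

Sum over the window, using $t_b=0$ and $\psi(l_a-t_a)\le\min_{J_a}\phi$:

$$\psi(q_b)\le\min_{J_a}\phi+2P\epsilon+2\|G_a\|\max_k|W_k|.$$

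Reversing all signs gives the same bound for $\inf_{p'\le q_b}\phi(p')$. By convexity, one of these two one-sided infima equals $\phi(q_b)$. Now (14) and Doob's inequality yield

$$\mathbb E\gamma_b\le\mathbb E\gamma_a+O(P^3T_s^2+T_s\sqrt P).$$

There are $O(1/(PT_s))$ windows, so $\mathbb E\Delta_f=O(P^2T_s+P^{-1/2})=O(T_s^{1/5})$.

(ii) We average past plans over many time scales and apply a square function estimate of Littlewood–Paley type. Fix a block $K_i$, let $a=iL$, and let $\theta\in(0,1)$. Starting from $(\hat v_a,\hat z_a,\hat r_a)=(\hat v,\hat z,\rho_i)$ as in (6), define

$$(\hat v_{k+1},\hat z_{k+1},\hat r_{k+1})=(1-\theta)(\hat v_k,\hat z_k,\hat r_k)+\theta(u(k),z_k,r_k).$$

Within the block, the defect $e_k=y_k+S_k\hat v_k+\hat z_k-\hat r_k$ satisfies

$$e_a=w_{a-1},\qquad e_{k+1}=(1-\theta)e_k+w_k+G_k(u(k)-\hat v_{k+1}),$$

so $e_k=O(T_s/\theta)$. By convexity, $(\hat v_k,\hat z_k)$ is admissible in (3). This gives $\gamma_k\le\|\hat r_k\|+\|e_k\|$, and then $\|\hat r_{k+1}\|\le\|\hat r_k\|+\theta\|e_k\|$. Consequently

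$$\|\rho_{i+1}\|\le\|\rho_i\|+\sum_{k\in K_i}\theta\|e_k\|+O(T_s/\theta).\tag{15}$$

Solving the recursion and using $G_j-G_k=O(|j-k|T_s^2)$, we find

$$\theta e_k=\theta\sum_{j=a-1}^{k-1}(1-\theta)^{k-1-j}w_j+G_kf_k^\theta+O(T_s^2/\theta),$$

where $f_k^\theta=\theta\sum_{j=a}^{k-1}(1-\theta)^{k-1-j}(u(j)-\hat v_{j+1})$. By independence, the first term has expected norm $O(T_s\sqrt\theta)$.

Extend the signal $u(j)-\hat v$ by zero outside the block. Up to a unit delay, $f^\theta$ is obtained by passing this signal through the filter $F_\theta(1-F_\theta)$, where $F_\theta(z)=\theta/(1-(1-\theta)z^{-1})$. For $|z|=1$ and $s=|1-z|>0$,

$$|F_\theta(1-F_\theta)|=\frac{\theta(1-\theta)s}{\theta^2+(1-\theta)s^2}\le\min\Big(\frac s\theta,\frac\theta s\Big).$$

Let $\Theta$ be the set of powers of two in $[L^{-2/3},L^{-1/3}]$, so that $|\Theta|\ge\frac13\log_2L-1$. The squares of the right side sum to less than 3 over $\Theta$. Since $U$ is bounded, Parseval's identity gives $\sum_{\theta\in\Theta}\sum_{k\in K_i}\|f_k^\theta\|_2^2=O(L)$ on every sample path. By the Cauchy–Schwarz inequality,

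$$\frac1{|\Theta|}\sum_{\theta\in\Theta}\sum_{k\in K_i}\|f_k^\theta\|_2=O(L|\Theta|^{-1/2}).$$

Average (15) over $\Theta$, take expectations, and use $LT_s\le t_f$:

$$\mathbb E\|\rho_{i+1}\|\le\mathbb E\|\rho_i\|+LT_s\,O\big(L^{-1/6}+|\Theta|^{-1/2}+L^{-1/3}\big).$$

Sum over the blocks. The claim follows from $NLT_s=t_f$ and $\Delta_f\le\|\rho_N\|+O(1/L)$. ∎

**Corollary 1.** *Fix a norm on $\mathbb R^n$, a number of inputs $m\ge1$, and a sequence of pairs $(N,L)$ with $NL\to\infty$. Then $\mathbb E\Delta_f\to0$ for every problem of the form (2) satisfying Assumptions 1 and 2 if and only if the norm is smooth, or $m=1$, or $L\to\infty$.*

**Proof.** Every subsequence has a further subsequence on which $L$ is constant or tends to infinity. Sufficiency thus follows from Theorems 2(i) and 3. If all three conditions fail, then $\chi>0$, $m\ge2$, and $L$ is constant along a subsequence. Theorem 2(ii) with $\xi_k=\pm1$ gives a problem whose expected error has a positive limit along it. For $m>2$, append zero columns to $B$. ∎

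### 4.3 Multi-objective relaxed strategy

A second strategy in [1] minimizes the predicted cost plus $\omega\gamma$, where the decision variable $\gamma$ bounds the predicted terminal distance. A large weight does not remove the effect.

**Proposition 1.** *In the setting of Lemma 2, the multi-objective strategy with $\omega>2k_f$ applies the same inputs as Algorithm 1. Hence the equality in Theorem 1 and the conclusions of Theorem 2(ii) hold for it as well.*

**Proof.** Suppose that the trajectories agree up to time $k$. Every feasible pair of a plan and a value $\gamma$ has $\gamma\ge\gamma_k$ and idle times $I_\nu\le s_\nu(k)+\gamma-\gamma_k$. Removing the idle time in excess of $s(k)$ raises the cost by at most $2k_f(\gamma-\gamma_k)$. By the proof of Lemma 2, the resulting plan costs at least as much as the one selected by Algorithm 1.

The objective of the pair therefore exceeds that of the two-step solution by at least $(\omega-2k_f)(\gamma-\gamma_k)$. Every minimizer thus has $\gamma=\gamma_k$, and the uniqueness in Lemma 2 completes the induction. ∎

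If the cost is multiplied by $T_s$, as in a discretized integral, the condition reads $\omega>2t_f$ and does not depend on the sampling period.
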